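# Approximate Dynamic Programming that Competes with the Best $(\min,+)$ Subsemimodule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandrashekar and Bhatnagar approximate the optimal value function of a discounted Markov Decision Process (MDP) in the $(\min,+)$ span of a fixed basis. Their $L_\infty$ error is at most $2/(1-\alpha)$ times the best possible in that span, where $\alpha$ is the discount factor. We prove a stronger bound. The best error may now be taken over all ways of adding $m$ functions of bounded overlap from an arbitrary dictionary, and over all ways of disregarding $\nu$ states. The factor drops to $(1+\alpha+\delta)/(1-\alpha)$ for any $\delta>0$, up to an arbitrarily small additive term. Our own error is still measured at every state. The algorithm is deterministic, runs in polynomial time, and selects at most $m\ln n+1$ functions for an MDP with $n$ states. The number of values it stores grows only logarithmically with $n$ and does not depend on the size of the dictionary.

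## 1 Introduction

A Markov Decision Process (MDP) with $n$ states, $d$ actions and discount factor $\alpha$ is solved once we know its optimal value function $J^*$, the fixed point of the Bellman operator $T$. When the state consists of many variables, even one number per state is too much to store. Approximate Dynamic Programming (ADP) therefore replaces $J^*$ by a function with few parameters. An ADP method is judged by comparing its error with the best error that its function class allows. For the Approximate Linear Program (ALP), a weighted $L_1$ error is at most $2/(1-\alpha)$ times the best $L_\infty$ error [7].

Chandrashekar and Bhatnagar [6] use the functions $\Phi\otimes r=\min_{j\le k}(\phi_j+r(j))$. Their main theorem says that the solution $r^*$ of the $(\min,+)$ Projected Bellman Equation (MPPBE) satisfies
$$\|J^*-\Phi\otimes r^*\|_\infty\le\frac{2}{1-\alpha}\min_r\|J^*-\Phi\otimes r\|_\infty. \tag{1}$$
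The basis has to be chosen in advance, and it has to be accurate everywhere. One missing column, or one badly fitted state, can make (1) useless. The choice of basis is left open in [6].

In this paper we replace the right side of (1) by a smaller quantity. Let $\mathcal D$ be a dictionary of $N$ candidate columns, and put
$$\epsilon=\min_{\Psi}\ \min_{|X|\le\nu}\ \inf_r\ \max_{s\notin X}\big|J^*(s)-([\Phi,\Psi]\otimes r)(s)\big|. \tag{2}$$
Here $\Psi$ ranges over sets of at most $m$ columns of $\mathcal D$, of which at most $q$ are finite at any one state. For any $\delta\in(0,1]$, $\eta>0$ and lookahead $\ell\ge1$, we compute a compactly represented $\tilde J$ with
$$\|J^*-\tilde J\|_\infty\le\frac{1+\alpha^\ell+\delta}{1-\alpha^\ell}\,\epsilon+\eta. \tag{3}$$
The difficulty is to do so with the small memory that motivates ADP. Solving the MDP exactly stores $n$ numbers, and applying (1) to the whole dictionary stores $N$ weights. Trying every $\Psi$ and $X$ takes about $N^mn^\nu$ trials. For fixed $q$ and $\ell$, our algorithm runs in polynomial time, and its memory is logarithmic in $n$ and independent of $N$.

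The closest later work is that of Bach [2]. For deterministic MDPs he proves a bound of the form (1) for fixed bases, and observes that using $T^\ell$ replaces $\alpha$ by $\alpha^\ell$ (see [19] for the ALP). The parameter $\ell$ in (3) is this known device. He also proposes a matching pursuit for choosing the basis, but gives no guarantee for it. The convergence theory for max-plus fitted Q-iteration [15] and the aggregation bounds of [18, 14] concern fixed features. In conventional algebra, the regularized ALP [17] competes with an $\ell_1$ ball in a large dictionary, with its error measured in a weighted $L_1$ norm. Fathi and Lee [9] generate basis functions by applying $T$ and prove convergence to $J^*$, which is a different guarantee from a comparison with the best small basis. We know of no earlier bound of the form (3).

The contributions of the paper are the following.

1. We prove (3) for every MDP and every $\Phi$. This gives a guarantee for the $(\min,+)$ basis selection problem raised in [6] and [2], when the added columns have bounded overlap.
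2. The bound does not depend on the size of the approximation error at $\nu$ unknown states.
3. Even with $\ell=1$, no dictionary and $\nu=0$, the factor is smaller than that of (1) once $\delta<1-\alpha$.
4. We give an MDP on which (1) is an equality while $\epsilon=0$. We also show that selecting only $O(m)$ columns is NP-hard.

Sections 2 and 3 set up the problem. Section 4 compresses a pointwise estimate of $J^*$, and Section 5 shows how to obtain such an estimate. Section 6 contains the algorithm and the main theorem, Section 7 gives examples, and Section 8 concludes.

## 2 Discounted Reward MDPs and Feasible Functions

Let $S=\{1,\dots,n\}$ and $0<\alpha<1$. With rewards $g(s,a)\in[g_{\min},g_{\max}]$ and transition probabilities $p_a(s,s')$, the Bellman operator is
$$(Tw)(s)=\max_{a\le d}\Big(g(s,a)+\alpha\sum_{s'}p_a(s,s')w(s')\Big).$$
Throughout we write
$$B=T^\ell,\qquad \beta=\alpha^\ell,\qquad H=\frac1{1-\beta}.$$
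Inequalities, minima, positive parts and additions of scalars act componentwise. The vector $e_s$ is the $s$-th unit vector. The first lemma is standard [4].

**Lemma 1.** *$B$ is monotone, $B(w+c)=Bw+\beta c$ for $c\in\mathbb R$, and $B$ is a $\beta$-contraction in $\|\cdot\|_\infty$ with fixed point $J^*$.*

We call $w\in\mathbb R^n$ *feasible* if $w\ge Bw$. For any $w\in\mathbb R^n$, let
$$\hat w=w+H\max_s(Bw-w)(s).$$

**Lemma 2.**

1. *If $w$ is feasible, then $w\ge Bw\ge J^*$.*
2. *If $w,w'$ are feasible and $c\ge0$, then $\min(w,w')$ and $w+c$ are feasible.*
3. *If $w$ is feasible and $h\ge Bw$, then $\min(w,h)$ is feasible. Here $h$ may take the value $+\infty$.*
4. *$\hat w$ is feasible for every $w$.*

**Proof.** For part 1, the sequence $B^iw$ decreases to $J^*$. For part 2, $B\min(w,w')\le\min(Bw,Bw')\le\min(w,w')$ and $B(w+c)\le w+\beta c$. For part 3, $B\min(w,h)\le Bw\le\min(w,h)$. For part 4, $B\hat w-\hat w=Bw-w-\max_s(Bw-w)(s)\le0$. ∎

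## 3 Subsemimodules, Dictionaries and Exceptional States

A *column* is a function $h:S\to\mathbb R\cup\{+\infty\}$ whose support $\{s:h(s)<\infty\}$ is nonempty. The indicator column $\chi_A$ equals $0$ on $A$ and $+\infty$ elsewhere.

We are given columns $\Phi=\{\phi_1,\dots,\phi_k\}$ whose supports cover $S$, a dictionary $\mathcal D$ of $N\ge1$ columns, and integers $m,q\ge1$ and $\nu\ge0$. For $\Psi\subseteq\mathcal D$, the $(\min,+)$ span of $\Phi$ and $\Psi$ is
$$\mathcal V(\Psi)=\Big\{\min_{\psi\in\Phi\cup\Psi}(\psi+c_\psi):c_\psi\in\mathbb R\Big\}.$$

**Definition 3.** A set $\Psi\subseteq\mathcal D$ is *admissible* if $|\Psi|\le m$ and each state lies in the supports of at most $q$ of its members. The class $\mathcal W$ consists of the vectors in $\mathbb R^n$ that agree, outside at most $\nu$ states, with a member of $\mathcal V(\Psi)$ for some admissible $\Psi$.

Thus (2) reads $\epsilon=\inf_{w\in\mathcal W}\|J^*-w\|_\infty$. The overlap within $\Phi$, and within $\mathcal D$ as a whole, is unrestricted. The setting of [6] is recovered with $\mathcal D=\{\phi_1\}$ and $\nu=0$.

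Entries of $g$, $p_a$, $\Phi$ and $\mathcal D$ are read on demand. *Memory* is the number of real numbers and indices held by the algorithm. Arithmetic operations, comparisons, $\exp$ and $\ln$ take unit time. Ties are broken by index.

For $u\in\mathbb R^n$ and a column $h$, let $\rho(u,h)$ be the largest value of $u-h$ on the support of $h$. This is the least $c$ with $u\le h+c$, the weight used by the $(\min,+)$ projection.

Let $\rho_\nu(u,h)$ be the $(\nu+1)$-th largest such value, counted with multiplicity. If the support has at most $\nu$ states, let it be the smallest value. Two properties follow directly.

- **(P1)** The inequality $u\le h+\rho_\nu(u,h)$ fails at no more than $\nu$ states.
- **(P2)** Suppose $u\le h+c$ outside a set $X$ with $|X|\le\nu$, and the support of $h$ is not contained in $X$. Then $\rho_\nu(u,h)\le c$.

The next lemma is the shift argument of [7, 6].

**Lemma 4.** *For every $w\in\mathcal W$ there is a feasible $f\in\mathcal W$ with $\|f-J^*\|_\infty\le2H\|w-J^*\|_\infty$.*

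**Proof.** The class $\mathcal W$ is closed under adding constants, so we may take $f=\hat w$. By Lemma 1, $\|Bw-w\|_\infty\le(1+\beta)\|w-J^*\|_\infty$. The claim follows from $1+H(1+\beta)=2H$. ∎

For the analysis we fix an arbitrary feasible $f\in\mathcal W$ and put $E=\|f-J^*\|_\infty$. Then
$$J^*\le Bf\le f\le J^*+E,\qquad Bf\le J^*+\beta E. \tag{4}$$
Choose an admissible $\Psi^*$, weights $c_\psi$ and a set $X$ with $|X|\le\nu$ such that
$$f=\min_{\psi\in\Phi\cup\Psi^*}(\psi+c_\psi)\quad\text{outside }X. \tag{5}$$
Write $c_j=c_{\phi_j}$ and $f_\Phi=\min_j(\phi_j+c_j)$. The algorithm knows none of these objects.

## 4 Set Cover and Projection onto an Unknown Subsemimodule

Suppose that an estimate $U\in\mathbb R^n$ of $J^*$ can be evaluated one state at a time. We compress it by greedy set cover [12], followed by a downward shift. Pruning a max-plus representation was treated as a location problem in [11], and shifting a projection is standard in max-plus regression [5].

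The procedure $\mathrm{Project}(U)$ uses the gaps
$$\mathrm{gap}_\psi(s)=\psi(s)+\rho_\nu(U,\psi)-U(s),\qquad\psi\in\Phi\cup\mathcal D.$$
At threshold $\lambda\ge0$, a column $\psi$ *covers* $s$ if $\mathrm{gap}_\psi(s)\le\lambda$. Start with the columns of $\Phi$. Then, $M=\lfloor m\ln n\rfloor+1$ times, add a column of $\mathcal D$ that covers the most uncovered states. The threshold *succeeds* if at most $\nu$ states remain uncovered.

The candidate thresholds are the finite nonnegative gaps, which include $0$. Let $\lambda$ be the least successful candidate, let $\Psi$ be the columns it adds, and put
$$w=\min_{\psi\in\Phi\cup\Psi}\big(\psi+\rho_\nu(U,\psi)\big).$$
Let $Y$ be the set of states at which $U\le w\le U+\lambda$ fails. The output is
$$\tilde J=w-\tfrac{1+\beta}2\lambda\ \text{ outside }Y,\qquad \tilde J=U-\tfrac{1+\beta}2\lambda\ \text{ on }Y.$$

**Lemma 5.** *If $J^*\le U\le Bf+\xi$ with $\xi\ge0$, then $|Y|\le(k+M+1)\nu$ and*
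$$\|J^*-\tilde J\|_\infty\le\tfrac{1+\beta}2E+\tfrac32\xi.$$

**Proof.** Let $s\notin X$, and let $\psi$ attain the minimum in (5) at $s$. Outside $X$ we have $U\le f+\xi\le\psi+c_\psi+\xi$. By (P2), $\rho_\nu(U,\psi)\le c_\psi+\xi$, and so
$$\mathrm{gap}_\psi(s)\le f(s)+\xi-J^*(s)\le E+\xi.$$
Hence, at threshold $E+\xi$, the columns of $\Phi\cup\Psi^*$ cover $S\setminus X$.

If $x>\nu$ states are uncovered at some greedy step, a member of $\Psi^*$ covers at least $(x-\nu)/m$ of them. After $M$ steps, the excess of the uncovered count over $\nu$ is therefore at most $ne^{-M/m}<1$. So the threshold $E+\xi$ succeeds. The largest candidate not exceeding $E+\xi$ defines the same covering relation, which gives $\lambda\le E+\xi$.

By (P1), $w<U$ at no more than $(k+M)\nu$ states. Since $\lambda$ succeeds, $w>U+\lambda$ at no more than $\nu$ states. This bounds $|Y|$.

At every state,
$$U-\tfrac{1+\beta}2\lambda\le\tilde J\le U+\tfrac{1-\beta}2\lambda.$$
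By (4), $0\le U-J^*\le\beta E+\xi$. Substituting this and $\lambda\le E+\xi$ proves the error bound. ∎

## 5 The Bellman Inequality over an Unknown Subsemimodule

To obtain $U$, we maintain a feasible function $v$ and lower it towards $f$. Suppose $v$ is below $f_\Phi+t$. Outside $X$, it can then exceed $f+t$ only because of the columns in $\Psi^*$. That excess lies in a convex set which can be searched with little memory. The search improves the weights of $\Phi$, and this in turn reduces $t$.

We fix $\theta=\delta/72$. At a *scale* $R>0$ we work to accuracy $\gamma=\theta R/H$.

### 5.1 A convex relaxation

Given $v\in\mathbb R^n$ and $R$, define the *caps*
$$z_{\psi,c}=\min\big(R,(v-\psi-c)_+\big),\qquad\psi\in\mathcal D,\ c\in\mathbb R.$$
A cap vanishes outside the support of $\psi$. Let $\mathcal K(v,R)$ be the set of vectors
$$v-\max_{\psi\in\Psi}z_{\psi,a_\psi}-x, \tag{6}$$
where $\Psi$ is admissible, $a_\psi\in\mathbb R$ and $\|x\|_1\le(2k+1)\nu R$. An empty maximum is $0$.

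**Definition 6.** At scale $R$, the vector $v$ is *$t$-close* if
$$\sum_{s\notin X}(v-f_\Phi-t)_+(s)\le2k\nu R.$$

**Lemma 7.** *Let $v\le J^*+R$ be feasible and $t$-close, with $t\ge0$. Then $u=\min(v,f+t)$ is feasible and belongs to $\mathcal K(v,R)$.*

**Proof.** Feasibility follows from Lemma 2. Since $f\ge J^*$, the vector $v-u=(v-f-t)_+$ takes values in $[0,R]$. Put
$$z=\max_{\psi\in\Psi^*}z_{\psi,c_\psi+t},\qquad x=v-u-z.$$
Outside $X$, (5) shows that the truncation at $R$ has no effect on these caps, and that
$$v-u=\max\big(z,(v-f_\Phi-t)_+\big).$$
Thus $0\le x\le(v-f_\Phi-t)_+$ outside $X$. On $X$ we have $|x|\le R$. Hence $\|x\|_1\le(2k+1)\nu R$. ∎

The next lemma optimizes over the convex hull of $\mathcal K(v,R)$. It uses log-sum-exp smoothing [16] and the greedy form of the Frank–Wolfe method [10, 20]. The vector $y$ is a slack with a budget, as in the smoothed ALP [8]. Here it relaxes the fit to a column, while the Bellman inequality holds exactly. Put
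$$\mu=m^q+(2k+1)\nu,\qquad\Lambda=\ell\ln(2nd),\qquad Q=\big\lceil1440\,\mu^2H^4\ell\Lambda/\theta^2\big\rceil.$$

**Lemma 8.** *Let $h$ be a column, $C\in\{\mathrm{Id},B\}$ and $b\in\{0,\nu R\}$. There is a procedure $\mathrm{Lower}(v,R,h,C,b)$ that takes $Q$ greedy steps and returns a feasible $w$ and a vector $y\ge0$ with $\|y\|_1\le b$. They satisfy*
$$\rho(Cw-y,h)\le\rho(Cu-y^\circ,h)+\gamma \tag{7}$$
*for every feasible $u\in\mathcal K(v,R)$ and every $y^\circ\ge0$ with $\|y^\circ\|_1\le b$.*

*The values $w(s)$ and $y(s)$ can be computed from $s$, $v(s)$, dictionary entries at $s$, and $O(qQ)$ stored numbers.*

**Proof.** *The objective.* Let $\kappa=1$ if $C=\mathrm{Id}$, and $\kappa=\beta$ if $C=B$. Define
$$G(w,y)=\rho(C\hat w-y,h)=\rho(Cw-y,h)+\kappa H\max_s(Bw-w)(s).$$
As a function of $w$, it is Lipschitz in $\|\cdot\|_\infty$ with constant $1+H(1+\beta)=2H$. For feasible $u$ we have $G(u,y^\circ)\le\rho(Cu-y^\circ,h)$.

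*The search set.* Let $\sigma=\gamma/(6H)$. Call $z_{\psi,c}$ a *grid cap* if $c=v(s)-\psi(s)-i\sigma$ for some $s$ in the support of $\psi$ and some integer $0\le i\le R/\sigma$. The map $c\mapsto z_{\psi,c}$ is $1$-Lipschitz. It is locally constant outside the union of the intervals $[v(s)-\psi(s)-R,\ v(s)-\psi(s)]$. Therefore every cap is within $\sigma$ of a grid cap of the same column.

Replace the caps in the representation (6) of $u$ by such grid caps, and call the result $u'$. Then $\|u-u'\|_\infty\le\sigma$, so
$$G(u',y^\circ)\le\rho(Cu-y^\circ,h)+\gamma/3. \tag{8}$$

Let $\mathcal Z$ consist of the vectors $v\pm\mu Re_s$ and $v\pm\mu\min(z_1,\dots,z_q)$, where the $z_i$ are grid caps and repetitions are allowed. Let $\mathcal Y=\{0\}\cup\{be_s:s\in S\}$. For the caps $z_\psi$ occurring in $u'$, inclusion–exclusion gives
$$\max_{\psi\in\Psi}z_\psi=\sum_{\emptyset\ne F\subseteq\Psi}(-1)^{|F|+1}\min_{\psi\in F}z_\psi.$$
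The terms with $|F|>q$ vanish by admissibility, and at most $m^q$ terms remain. So $v-u'$ is a linear combination of such minima and of the vectors $Re_s$, with coefficients of total absolute value at most $\mu$.

Since $\mathcal Z$ is symmetric about $v$, both $(u',y^\circ)$ and $(v,0)$ lie in the convex hull of $\mathcal Z\times\mathcal Y$. This hull has diameter at most $2\mu R$ in $\|\cdot\|_\infty$.

*Smoothing.* Let $\tau=\gamma/(6H\Lambda)$. Form $G_\tau$ by replacing every maximum in $G$, over actions or over states, by
$$\mathrm{smax}(x_1,x_2,\dots)=\tau\ln\sum_ie^{x_i/\tau}.$$
The function $G_\tau$ is convex. Each of the two terms of $G$ contains at most $\ell$ nested maxima over actions and one maximum over states. Hence
$$G\le G_\tau\le G+2H\tau\Lambda=G+\gamma/3. \tag{9}$$

Suppose functions $x_i$ of one variable satisfy $|x_i'|\le A_1$ and $x_i''\le A_2$. Differentiating shows that their smax has first derivative at most $A_1$ in absolute value, and second derivative at most $A_2+A_1^2/\tau$.

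Apply this along a direction of sup norm at most $1$. We may take $A_1=1$ for the maxima over actions, and $A_1=2$ for the maxima over states. The second derivative of $G_\tau$ is then at most $2H(\ell+4)/\tau\le10H\ell/\tau$. Along a segment in the hull parametrized by $[0,1]$, it is at most
$$K=(2\mu R)^2\cdot10H\ell/\tau.$$
Note that $Q=\lceil6K/\gamma\rceil$.

*Greedy steps.* Start from $\zeta_0=(v,0)$ and put $\omega_i=2/(i+2)$. Let $\zeta_{i+1}$ minimize $G_\tau$ among the points $(1-\omega_i)\zeta_i+\omega_i\zeta$ with $\zeta\in\mathcal Z\times\mathcal Y$. For every such $\zeta$, Taylor's theorem gives
$$G_\tau(\zeta_{i+1})\le G_\tau(\zeta_i)+\omega_i\langle\nabla G_\tau(\zeta_i),\zeta-\zeta_i\rangle+\omega_i^2K/2.$$
Average over $\zeta$ with weights that represent $(u',y^\circ)$, and use convexity. The differences $\Delta_i=G_\tau(\zeta_i)-G_\tau(u',y^\circ)$ satisfy
$$\Delta_{i+1}\le(1-\omega_i)\Delta_i+\omega_i^2K/2.$$
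As $\omega_0=1$, induction gives $\Delta_i\le2K/(i+2)$ for $i\ge1$. In particular $\Delta_Q\le\gamma/3$.

Write $\zeta_Q=(w_Q,y_Q)$ and return $(\hat w_Q,y_Q)$. The first component is feasible by Lemma 2, and (7) follows from (8), (9) and $\Delta_Q\le\gamma/3$. We store the descriptions of the $Q$ chosen points and the scalar $\hat w_Q-w_Q$. The value of a cap at $s$ depends on $v$ only through $v(s)$, which proves the last claim. ∎

### 5.2 Lowering a feasible function

Given a feasible $v$, the procedure $\mathrm{Round}(v,R)$ does the following for each $j\le k$.

1. Obtain $\phi_j'$ from $\phi_j$ by setting it to $+\infty$ wherever $v>\phi_j+\rho_\nu(v,\phi_j)$. At most $\nu$ entries change, and the support stays nonempty.
2. Compute $(w_j,y_j)=\mathrm{Lower}(v,R,\phi_j',B,\nu R)$.
3. Compute $r(j)=\rho(Bw_j-y_j,\phi_j')$.

It returns
$$v^+=\min\Big(v,\ \min_jw_j,\ \min_j\big(\phi_j'+r(j)+y_j\big)\Big).$$

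**Lemma 9.** *The vector $v^+$ is feasible and $v^+\le v$. If $v\le J^*+R$ and $v$ is $t$-close with $t\ge0$, then $v^+$ is $(\beta t+\gamma)$-close.*

**Proof.** We have $\phi_j'+r(j)+y_j\ge Bw_j$, so feasibility follows from parts 2 and 3 of Lemma 2.

Let $t^+=\beta t+\gamma$. Since $f_\Phi=\min_j(\phi_j+c_j)$, it suffices to prove, for every $j$, that
$$\sum_{s\notin X}(v^+-\phi_j-c_j-t^+)_+(s)\le2\nu R. \tag{10}$$
The sum is zero if the support of $\phi_j$ lies in $X$, so assume it does not. Outside $X$,
$$v\le f+R\le\phi_j+c_j+R. \tag{11}$$
By (P2), $\rho_\nu(v,\phi_j)\le c_j+R$. Therefore $v\le\phi_j'+c_j+R$ at every state.

Let $u=\min(v,f+t)$. Outside $X$ we have $Bu\le f+\beta t\le\phi_j'+c_j+\beta t$. On $X$ we have $Bu\le v\le\phi_j'+c_j+R$. Taking $y^\circ=R\sum_{s\in X}e_s$, we get
$$\rho(Bu-y^\circ,\phi_j')\le c_j+\beta t.$$
Lemmas 7 and 8 now give $r(j)\le c_j+t^+$.

Where $\phi_j'(s)=\phi_j(s)$, the summand in (10) is thus at most $y_j(s)$. At each of the at most $\nu$ other states it is at most $R$, by (11). Since $\|y_j\|_1\le\nu R$, (10) follows. ∎

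The procedure $\mathrm{Phase}(v,R)$, for a feasible $v$, has three steps.

1. Replace $v$ by $\mathrm{Round}(v,R)$, a total of $P=\lceil H\ln(1/\theta)\rceil$ times. Call the result $\bar v$.
2. Define $U_R(s)=(Bw^s)(s)$, where $w^s$ is returned by $\mathrm{Lower}(\bar v,R,\chi_{\{s\}},B,0)$. This vector is never stored. An entry is recomputed whenever it is needed.
3. Let $w$ be returned by $\mathrm{Lower}(\bar v,R,U_R,\mathrm{Id},0)$. Output $v_{\mathrm{new}}=\min(\bar v,w)$.

Optimizing a feasible function separately for each state, as in step 2, also appears in the analysis of [13].

**Lemma 10.** *The vector $v_{\mathrm{new}}$ is feasible and $U_R\ge J^*$. If the input satisfies $v\le J^*+R$, then also*
$$U_R\le Bf+3\theta R,\qquad v_{\mathrm{new}}\le J^*+2E+6\theta R.$$

**Proof.** The first two claims follow from Lemmas 2, 8 and 9.

Suppose $v\le J^*+R$. Then $v\le f_\Phi+R$ outside $X$, so $v$ is $R$-close. Rounds only decrease $v$, so Lemma 9 applies to each of them. It shows that $\bar v$ is $t$-close for some
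$$0\le t\le\beta^PR+H\gamma\le2\theta R.$$
By Lemma 7, $u=\min(\bar v,f+t)$ may be used in (7) in steps 2 and 3. Step 2 gives
$$U_R\le Bu+\gamma\le Bf+3\theta R.$$
Step 3, together with $U_R\ge J^*$, gives
$$\max_s(w-U_R)(s)\le\max_s(u-U_R)(s)+\gamma\le E+3\theta R.$$
Adding these bounds and using (4) gives $w\le J^*+2E+6\theta R$. ∎

## 6 The $(\min,+)$ Basis Selection Algorithm

**Algorithm 1.**

1. Set $v\equiv g_{\max}/(1-\alpha)$, $\ R_0=\eta+(g_{\max}-g_{\min})/(1-\alpha)$ and $L=\lceil\log_2(R_0/\eta)\rceil$.
2. For $i=0,\dots,L$, set $R_i=2^{-i}R_0$ and replace $v$ by $\mathrm{Phase}(v,R_i)$.
3. Return $\tilde J=\mathrm{Project}(U)$, where $U=\min_iU_{R_i}$.

We can now prove the main result.

**Theorem 11.** *Let $\delta\in(0,1]$ and $\eta>0$. Algorithm 1 selects a set $\Psi\subseteq\mathcal D$ of at most $M=\lfloor m\ln n\rfloor+1$ columns. Its output $\tilde J$ agrees with a member of $\mathcal V(\Psi)$ outside a table of at most $(k+M+1)\nu$ states. For every feasible $f\in\mathcal W$,*
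$$\|J^*-\tilde J\|_\infty\le\frac{1+\alpha^\ell+\delta}2\,\|J^*-f\|_\infty+\eta. \tag{12}$$
*Consequently, with $\epsilon$ as in (2),*
$$\|J^*-\tilde J\|_\infty\le\frac{1+\alpha^\ell+\delta}{1-\alpha^\ell}\,\epsilon+\eta.$$

**Proof.** The initial $v$ is feasible and satisfies $v\le J^*+R_0$. Suppose phase $i$ starts with $v\le J^*+R_i$ and $R_i\ge8E$. By Lemma 10, it ends with
$$v\le J^*+R_i/4+6\theta R_i\le J^*+R_i/2.$$

Let $i$ be the first index with $R_i<8E$, or $i=L$ if there is none. By induction, phase $i$ starts with $v\le J^*+R_i$. Moreover $R_i\le8E+\eta$. Lemma 10 gives a lower bound for every phase and an upper bound for phase $i$, so
$$J^*\le U\le Bf+\xi,\qquad\xi=3\theta(8E+\eta).$$
Since $\theta=\delta/72$, we have $\frac32\xi\le\frac\delta2E+\eta$. Lemma 5 gives (12) and the size of the table.

The algorithm does not depend on $f$. The last assertion therefore follows from Lemma 4 by taking the infimum over $w\in\mathcal W$. ∎

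The MPPBE solution for any admissible extension of $\Phi$ is a feasible member of $\mathcal W$. So (12) compares $\tilde J$ with the *actual* error of the method of [6] on the best such basis, even when that error is far below the bound (1).

**Theorem 12.** *For fixed $q$ and $\ell$, Algorithm 1 runs in time polynomial in $n,d,N,k,m,\nu,H,1/\delta$ and $L$. Its memory is*
$$O\Big(k\,(m^q+k\nu)^2\,H^5\,\delta^{-2}\log(2/\delta)\,\log(2nd)\,(L+1)\Big).$$

**Proof.** Store $v$ as the list of updates that produced it. By Lemma 8, each update computes the new value at $s$ from the old value at the same state. Thus one pass through the list evaluates $v(s)$, and every earlier $v$ is a prefix of the list. The list holds $(L+1)(kP+1)$ outputs of Lower, each of size $O(qQ)$. This is the stated amount, and it also covers the $O((k+M)(\nu+1))$ numbers kept by Project.

An entry of $Bw$, or of its smoothed version, is computed by a recursion of depth $\ell$ that evaluates $w$ at most $(nd)^\ell$ times. Sums, maxima and counts are accumulated in loops. Computing $\rho_\nu$ needs $O(\nu+1)$ numbers.

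A greedy step enumerates $\mathcal Z\times\mathcal Y$ without storing it, where
$$|\mathcal Z|\le2\big(Nn(6H^2/\theta+1)\big)^q+2n,\qquad|\mathcal Y|\le n+1.$$
Project tries at most $n(N+k)$ thresholds. An entry of $U_R$ costs one call of Lower on stored data, so calls of Lower are nested at most two deep. All loops have polynomial length and bounded nesting depth. ∎

**Corollary 13.** *Take $\ell=1$.*

1. *With $\delta=(1-\alpha)/2$,*
$$\|J^*-\tilde J\|_\infty\le\Big(\frac2{1-\alpha}-\frac12\Big)\epsilon+\eta,\qquad\text{where }\ \epsilon\le\inf_r\|J^*-\Phi\otimes r\|_\infty.$$
2. *With $\delta=1$ and $\nu=\lceil3/(1-\alpha)\rceil$,*
$$\|J^*-\tilde J\|_\infty\le\inf_r\sum_s\big|J^*(s)-(\Phi\otimes r)(s)\big|+\eta.$$

**Proof.** Part 1 follows by substitution, with $\Psi=X=\emptyset$ in (2). For part 2, the $(\nu+1)$-th largest absolute entry of a vector is at most its $\ell_1$ norm divided by $\nu+1$. If $\nu\ge n$, then $\epsilon=0$. ∎

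## 7 Examples

### 7.1 One badly fitted state

Consider an MDP with one action. State 1 moves to state 2 with reward $-1$, and state 2 moves to state 1 with reward $\alpha$. States $3,\dots,n$ move to state 3 with reward $0$. Then $J^*=-e_1$.

Let $\Phi=\{\chi_{\{3\}},\chi_{S\setminus\{3\}}\}$. The best error in its span is $1/2$. The MPPBE reads
$$r(1)=\alpha r(1),\qquad r(2)=\max\big(\alpha r(1),\ \alpha+\alpha r(2)\big),$$
so $r^*=(0,\alpha/(1-\alpha))$. The error is $1/(1-\alpha)$, and (1) holds with equality.

With $\nu=1$, or with $m=1$ and the dictionary of singleton indicators, we have $\epsilon=0$. Algorithm 1 then has error at most $\eta$.

Selecting singletons by their Bellman residual fails here. The residuals of the MPPBE solution are $1+\alpha$ at state 1, zero at states 2 and 3, and $\alpha/(1-\alpha)$ at states $4,\dots,n$. Adding $\chi_{\{s\}}$ for $s\ge4$ changes the solution only at $s$. For $\alpha\ge2/3$, the largest-residual rule therefore adds $n-3$ columns without reducing the error.

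### 7.2 Decision trees and quadratic functions

Let $S=\{0,\dots,2^b-1\}^D$ with $b\ge1$, and let $\Phi=\{\chi_S\}$. Let $\mathcal D$ consist of the indicators of all dyadic boxes, so that $N=(2^{b+1}-1)^D\le n^2$. The leaves of any dyadic decision tree with $m$ leaves form an admissible set with $q=1$. Theorem 11 thus competes with the best such tree, including its choice of variables. These are the partitions that [2] searches heuristically.

Columns of full support can sometimes be cut into disjoint pieces. Let $S\subset\mathbb R^2$, and consider quadratics $|s-a|^2$ with centres $a$ in a finite list, as in the mountain car experiment of [6]. The regions on which each of $m$ shifted quadratics is minimal form a planar power diagram. Inside a bounding triangle, this diagram splits into $O(m)$ disjoint relatively open triangles, segments and points.

Each piece is an intersection of at most four half-planes, so only $n^{O(1)}$ subsets of $S$ can arise. Restricting the quadratics to these subsets gives a dictionary of polynomial size. With $q=1$ and $O(m)$ in place of $m$, Theorem 11 competes with the best $m$ centres.

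### 7.3 The number of selected columns

For every constant $c>1$, it is NP-hard to distinguish set systems having a cover by $m$ disjoint sets from those having no cover by fewer than $cm$ sets [3, 1].

**Proposition 14.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm attains (3) with a member of $\mathcal V(\Psi)$ and $|\Psi|=O(m)$, even for $k=q=1$ and $\nu=0$.*

**Proof.** Given a set system, take its elements and one extra point as absorbing states. Choose the rewards so that $J^*$ is $1$ at the extra point and $0$ elsewhere. Let $\Phi=\{\chi_S\}$, let $\mathcal D$ consist of the indicators of the sets, and let $\eta=1/4$.

A disjoint cover by $m$ sets gives $\epsilon=0$. A member of $\mathcal V(\Psi)$ within $1/4$ of $J^*$ must give $\chi_S$ a weight of at least $3/4$, so the sets in $\Psi$ must cover all the elements. Checking whether the output is a cover of size $O(m)$ would distinguish the two cases for large enough $c$. ∎

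## 8 Conclusion

The $L_\infty$ guarantee of $(\min,+)$ approximate dynamic programming holds, with a smaller factor, relative to the best admissible extension of the basis and with the worst $\nu$ states removed from the benchmark. It can be attained in polynomial time while storing only logarithmically many values in the number of states.

The gain is in accuracy for a given size of representation, and it has a cost. Like the method of [6], Algorithm 1 scans the whole model, and it is slower than exact dynamic programming. Its memory has a large polynomial dependence on the horizon, whereas [6] stores only $O(k)$ numbers. Reducing that dependence remains open. So does the question of whether polynomial time and small memory suffice when the added columns have unbounded overlap.
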